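# An Instance-Optimal Stochastic Gradient Algorithm for Non-Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many single-datum gradients are needed to compute expectations under a given Gibbs measure with a smooth finite-sum potential, in any fixed dimension. No convexity or functional inequality is assumed. The answer is an explicit functional of the target, the number $m$ of data points, the temperature and the accuracy. One multi-index algorithm attains it without prior knowledge of the target, and no algorithm does better on a small neighbourhood of any target.

For log-likelihoods with $r$ bounded derivatives, a posterior with one non-degenerate mode costs $m$ gradients. Two modes of equal height cost $m^{1+1/(2r-1)}$, even if their locations are known. The formula also quantifies the benefit of subsampling. Apart from the cost of a pass through the data, subsampling always saves a factor of at least $m^{1/(2r-1)}$ over the best full-gradient method, and it can save a factor of $m$.

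## 1 Introduction

Stochastic Gradient Algorithms (SGAs) compute with a probability measure by evaluating gradients of individual terms of its potential [15]. We consider
$$\pi(dx)\propto e^{-\lambda V(x)}dx,\qquad V=\frac1m\sum_{i=1}^m v_i, \tag{1.1}$$
where $v_i$ is the loss of the $i$-th data point and $\lambda\ge1$ is the inverse temperature. Bayesian posteriors correspond to $\lambda=m$.

Majka, Sabate-Vidales and Szpruch [10] constructed the Multi-index Antithetic Stochastic Gradient Algorithm (MASGA). For strongly convex losses it reaches accuracy $\varepsilon$ at cost $\varepsilon^{-2}$, up to a logarithm, and it does not need the mode of $\pi$. Three questions motivate their work.

- Is there an algorithm that ignores the structure of the target and is optimal without log-concavity, for every size of the data set?
- How should the mini-batches be chosen?
- For which targets is subsampling worthwhile?

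They observe that the answers appear to depend on the problem, and they treat multimodal targets numerically. In this paper we answer all three questions in fixed dimension, by computing the optimal cost separately for each target.

**Mean-square error analysis.** An *algorithm* is given $m$, $\lambda$, $\varepsilon$ and a measurable function $f$ with $|f|\le1$. It may query $\nabla v_i(x)$ at any pairs $(i,x)$, chosen adaptively and at random, and it decides when to stop. Its *cost* is the expected number of queries. It is *$\varepsilon$-accurate* if its output $\mathcal A(f)$ satisfies
$$\mathbb E\,|\mathcal A(f)-(f,\pi)|^2\le\varepsilon^2,\qquad (f,\pi):=\int f\,d\pi,$$
for every such $f$ and every admissible data set. This model allows control variates, antithetic reuse of data and arbitrary preprocessing.

**Motivational example.** Let $\lambda=m$, and let $V$ have two wells of equal depth at known points $x$ and $y$. Their relative weight depends on $\sum_i(v_i(y)-v_i(x))$, which has to be found to within $O(1)$.

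An SGA can obtain this sum only by integrating gradients. If the losses have $r$ bounded derivatives, randomised quadrature with $k$ nodes has error $k^{1/2-r}$ for each datum, and hence $\sqrt m\,k^{1/2-r}$ in total. This suggests $k=m^{1/(2r-1)}$ passes through the data. We will prove that so many passes are necessary, and that the cost of a general target is built from comparisons of this kind, over all locations and scales.

## 2 Main result

Fix integers $d\ge1$ and $r\ge2$, and put $D=[0,1]^d$ and $\gamma=1/(2r-1)$. Let $\mathcal F_\rho$ be the set of $v\in C^r(D)$ with $|\partial^\alpha v|\le\rho$ for $1\le|\alpha|\le r$.

**Assumption 2.1.** The measure (1.1) is defined on $D$, and $v_1,\dots,v_m\in\mathcal F_1$.

The case $r=2$ corresponds to Lipschitz gradients, and $r=3$ is the smoothness assumed in [10].

Write $U=\lambda(V-\min V)$, and let $c$ be the vector of coordinate medians of $\pi$. At each level $\ell\ge0$, partition $D$ into dyadic cubes $Q$ of side $h_Q=2^{-\ell}$. Two cubes of one level are *adjacent* if their closures meet. For $x\in D$, let $\mathcal Q(x)$ consist of all cubes that are not adjacent to the cube of their level containing $x$. Set
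$$t_Q=\frac{\lambda h_Q^r}{1+\inf_QU},\qquad a_Q=\lambda h_Q^r\,\pi(Q),\qquad \Psi(t)=\min\{t^2,\;m(t^2/m)^\gamma\}.$$
Let $a_1\ge a_2\ge\cdots$ be the numbers $a_Q$, $Q\in\mathcal Q(c)$, in decreasing order. Define
$$t_0=\sup_{x\in D}\frac{\lambda|x-c|}{1+U(x)}+\frac\lambda\varepsilon\int|x-c|\,\pi(dx),$$
$$\mathcal S=\sum_{Q\in\mathcal Q(c):\ t_Q\ge1}\Psi(t_Q),\qquad \mathcal I=\sup_{K\ge1}K\,\Psi\Big(\frac{a_K\sqrt K}{\varepsilon}\Big),$$
and
$$\mathcal C_m(\pi,\varepsilon)=1+\min\{m,t_0^2\}+\mathcal S+\mathcal I. \tag{2.1}$$
The term with $t_0$ pays for the derivatives of $V$ at one central point. The term $\mathcal S$ pays for finding where the mass lies, and $\mathcal I$ pays for weighing it to accuracy $\varepsilon$.

Let $\Lambda\ge C_0\log(2\lambda/\varepsilon)$, where $C_0=C_0(d,r)$ is a large constant. We write $a\lesssim b$ if $a\le\Lambda^Cb$ for some $C=C(d,r)$, and $a\approx b$ if also $b\lesssim a$. A data set $(v_i')$ is *close to $\pi$* if, for some choice of the additive constant, its potential $U'=\frac\lambda m\sum_iv_i'+\mathrm{const}$ satisfies
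$$|U'-U|\le\Lambda^{-2}(1+U). \tag{2.2}$$

**Theorem 2.2.** *Let Assumption 2.1 hold, and let $m\ge1$, $\lambda\ge1$ and $0<\varepsilon\le1/100$.*

*(i) There is an $\varepsilon$-accurate algorithm which, for every $V\in\mathcal F_1$, has cost $\lesssim\mathcal C_m(\pi,\varepsilon)$ on all data sets close to $\pi\propto e^{-\lambda V}$. The algorithm does not depend on $V$, and its queries do not depend on $f$.*

*(ii) Let $V\in\mathcal F_{1/2}$. Suppose that an $\varepsilon$-accurate algorithm has cost at most $T$ on all data sets close to $\pi$, whenever $f$ is the indicator of a coordinate half-space. Then $\mathcal C_m(\pi,\varepsilon)\lesssim1+T$.*

*(iii) If a query also returns the value $v_i(x)$, both statements hold with $\Psi(t)$ replaced by $\min\{t^2,m\}$.*

The algorithm in (ii) may be designed with full knowledge of $\pi$. Knowing the modes in advance therefore saves only logarithmic factors, as long as the algorithm must remain correct on other inputs. The same functional gives the cost of one sample.

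**Corollary 2.3.** *Let $\varepsilon\le1/400$. For the task of producing a sample within total variation distance $\varepsilon$ of the target, the cost bounds of Theorem 2.2 hold with $\mathcal C_m(\pi,1)$ in place of $\mathcal C_m(\pi,\varepsilon)$.*

The algorithm writes $U$ as a telescoping sum of local polynomial increments, one for each cube. Suppose an increment is needed to relative accuracy $1/t$. It then receives a batch of about $\min\{t^2,m\}$ data points, each evaluated at about $\max\{1,(t^2/m)^\gamma\}$ nodes. By part (ii), this choice of mini-batches is optimal.

**Scope.** The constants and the powers of $\Lambda$ depend on $d$, and the algorithm is not intended for high dimensions. As in [10], only gradient evaluations are charged, so integrals of known functions are free. The hard data sets in (ii) have almost the same posterior as the given one, but their losses are as rough as Assumption 2.1 allows. Smoother losses can be cheaper.

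**Literature review.** The costs of particular SGAs are compared with their full-gradient versions in [9, 11]. Lower bounds for subsampling MCMC that are linear in $m$ are proved in [8, 13]. The authors of [13] note that all such bounds known to them are only linear. Worst-case oracle bounds for log-concave sampling with stochastic gradients appear in [4, 5, 12]. The finite-sum sampler of [5] has cost polynomial in $d$, but it depends on the log-Sobolev constant, which is exponential in $m$ in our motivational example.

The closest result without convexity is due to Holzmüller and Bach [7], who obtain worst-case rates for sampling and log-partition estimation from exact values of one smooth potential. Theorem 2.2 concerns individual targets and finite sums. The term $\mathcal S$ is analogous to instance-dependent bounds in global optimisation [1, 14], and our first stage uses successive elimination as is customary there. We also borrow the following tools:

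- multilevel parametric integration, from Heinrich and Sindambiwe [6];
- randomised quadrature and the method of random bumps, from Bakhvalov [2];
- the Poisson estimator [3] and its use in rejection sampling [5].

Section 3 evaluates (2.1) in examples. Section 4 sets up the multi-index decomposition, Section 5 proves the upper bounds, and Section 6 proves the lower bounds. Two counting arguments are postponed to the Appendix.

## 3 On the advisability of subsampling

A full-gradient algorithm sees only $\nabla V$ and pays $m$ for each evaluation. Theorem 2.2, applied to a single function, shows that its optimal cost is $m\,\mathcal C_1(\pi,\varepsilon)$, up to logarithmic factors and an additive $m$. Since $\Psi(t)\le m^{1-\gamma}\min\{t^2,t^{2\gamma}\}$, we obtain a comparison valid for every target.

**Corollary 3.1.** *We always have $\mathcal C_m(\pi,\varepsilon)\le m+m^{-\gamma}\cdot m\,\mathcal C_1(\pi,\varepsilon)$.*

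The bound $\Psi(t)\le t^2$ also gives $\mathcal C_m\lesssim\lambda^{d/r}+\lambda^2\varepsilon^{-2}$, uniformly in $m$. Up to logarithms, the rate $\varepsilon^{-2}$ therefore holds without convexity, with a constant polynomial in $\lambda$. In the Bayesian scaling we find the following exponents.

**Corollary 3.2.** *Let $\lambda=m$ and $m^{-1/2}\le\varepsilon\le1/100$. Fix $V\in\mathcal F_{1/2}$ with set of minimisers $M$, and suppose that $V-\min V$ is comparable to $\operatorname{dist}(\cdot,M)^2$. Constants may depend on $V$.*

*(a) If $M$ is one point, then $\mathcal C_m(\pi,\varepsilon)\approx m$.*

*(b) Suppose that $M$ has more than one point and is a compact smooth $k$-dimensional manifold. This includes finite sets ($k=0$) and $M=D$ ($k=d$). Then*
$$\mathcal C_m(\pi,\varepsilon)\approx m^{k/r}+m^{1+k/(2r)}+m\Big(\frac m{\varepsilon^2}\Big)^{\max\{\frac1{2r-1},\,\frac k{2r+k}\}}.$$

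For $r=3$ and fixed $\varepsilon$, the calculation in the Appendix gives these optimal costs.

| Set of minimisers | Full gradients | Subsampled gradients | Subsampled gradients and values |
|---|---|---|---|
| one point | $m$ | $m$ | $m$ |
| several points | $m^{7/5}$ | $m^{6/5}$ | $m$ |
| a curve | $m^{7/5}$ | $m^{6/5}$ | $m^{7/6}$ |
| dimension $2\le k\le6$ | $m^{1+k/3}$ | $m^{1+k/6}$ | $m^{1+k/6}$ |
| dimension $k\ge6$ | $m^{1+k/3}$ | $m^{k/3}$ | $m^{k/3}$ |

At fixed accuracy, subsampling gains nothing for a regular unimodal posterior and gains a power of $m$ in every other row. On the other hand, under the smoothness assumed in [10], no extension of MASGA to multimodal posteriors can have cost linear in $m$.

## 4 General setting for the algorithm

From now on, $C$ denotes constants depending only on $d$ and $r$, and $C_0$ is chosen large in terms of all of them. Both versions of $\Psi$ are nondecreasing and satisfy
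$$\Psi(ut)\le u^2\Psi(t)\quad(u\ge1),\qquad \Psi(t)=t^2\quad(t\le1).$$
The potential $U'$ of any admissible data set is $C\lambda$-Lipschitz, so
$$\int_De^{-U'}\ge C^{-1}\lambda^{-d}e^{-\min U'}. \tag{4.1}$$
It follows that
$$\int_{\{U>\Lambda/2\}}e^{1-U/2}\le e^{-\Lambda/5}\int_De^{-U}. \tag{4.2}$$
In particular, (2.2) implies that the two Gibbs measures are within $C/\Lambda$ in total variation.

**Local polynomials.** Let $T_xv$ be the Taylor polynomial of $v$ at $x$ of degree $r-1$, with its derivatives of order at least two replaced by finite differences of $\nabla v$. We take these differences inside $D$, with step $e^{-r\Lambda}$. The map $T_x$ is linear, and $T_xv-v(x)$ is computed from $C$ gradients. For $v\in\mathcal F_1$, $e^{-\Lambda}\le h\le1$ and $|z-x|\le Ch$, Taylor's theorem gives
$$|(v-T_xv)(z)|\le Ch^r,\qquad|\nabla(v-T_xv)(z)|\le Ch^{r-1}.$$
Hence, for $u$ uniform on $[0,1]$,
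$$\big\langle\nabla(v-T_xv)(x+u(z-x)),\,z-x\big\rangle \tag{4.3}$$
is an unbiased estimator of $(v-T_xv)(z)$. It is bounded by $Ch^r$ and uses $C$ gradients. All length scales used below exceed $e^{-\Lambda}$.

**The telescoping sum.** Fix a centre $x_0$. Children of cubes in $\mathcal Q(x_0)$ belong to $\mathcal Q(x_0)$, and at most $3^d$ cubes of each level lie outside it.

For $Q\in\mathcal Q(x_0)$, let $y_Q$ be its midpoint. Let $x_Q$ be the midpoint of its parent if the parent belongs to $\mathcal Q(x_0)$, and let $x_Q=x_0$ otherwise. In both cases $|x_Q-y_Q|\le Ch_Q$. Put
$$P_0=T_{x_0}U-U(x_0),\qquad P_Q=T_{y_Q}U-T_{x_Q}U.$$
Let $\mathcal H\subset\mathcal Q(x_0)$ be finite and closed under taking ancestors within $\mathcal Q(x_0)$. Let $y(z)$ be the midpoint of the smallest cube of $\mathcal H$ containing $z$, or $x_0$ if there is none. Then
$$U(z)-U(x_0)=P_0(z)+\sum_{Q\in\mathcal H:\,z\in Q}P_Q(z)+R(z),\qquad R(z):=(U-T_{y(z)}U)(z). \tag{4.4}$$
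The remainder $R(z)$ is estimated without bias by $\lambda$ times (4.3), with $x=y(z)$ and a uniformly chosen $v_i$.

**Lemma 4.1.** *For $\eta>0$, one can draw a polynomial $W$ with*
$$\mathbb EW=P_Q,\qquad\mathbb E\exp\Big(\sup_{z\in Q}\frac{|W(z)-P_Q(z)|^2}{\eta^2}\Big)\le2,$$
*using $C(1+\Psi(\lambda h_Q^r/\eta))$ queries. For $t>0$, the same holds for $P_0$ on $D$, with $\eta$ replaced by $\eta_0(z)=\lambda|z-x_0|/t$, using $C(1+\min\{m,t^2\})$ queries.*

*Proof.* Write $x=x_Q$, $y=y_Q$, $h=h_Q$ and $t=\lambda h^r/\eta$. The polynomial $T_yv-T_xv$ is known from $C$ gradients, up to the additive constant $v(y)-v(x)$. Divide the segment from $x$ to $y$ at equally spaced points $z_0,\dots,z_k$. Then
$$v(y)-v(x)=\sum_{j<k}\big(T_{z_j}v(z_{j+1})-v(z_j)\big)+\sum_{j<k}(v-T_{z_j}v)(z_{j+1}).$$
The first sum is computed from $Ck$ gradients. Estimate the terms of the second independently by (4.3). This gives an unbiased estimator of $T_yv-T_xv$, whose error is a sum of $k$ independent centred terms bounded by $C(h/k)^r$.

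If $t^2\le m$, take $k=1$, so that the estimator is bounded by $Ch^r$ on $Q$. Average it over $\lceil Ct^2\rceil$ independent uniform indices and multiply by $\lambda$.

If $t^2>m$, average over all indices with $k=\lceil C(t^2/m)^\gamma\rceil$ and multiply by $\lambda$. The error is sub-Gaussian with parameter at most a constant times $\lambda h^rm^{-1/2}k^{1/2-r}$, which is a small multiple of $\eta$. If values are available, then $k=1$ gives the exact answer.

In both cases Hoeffding's inequality proves the claim, because the supremum over $Q$ of a polynomial of degree less than $r$ is controlled by its values at $C$ points.

Finally, the coefficients of $T_{x_0}v_i-v_i(x_0)$ in powers of $z-x_0$ are bounded, and the constant term vanishes. Averaging over $\lceil Ct^2\rceil$ uniform indices, or over all indices if that is cheaper, gives the statement for $P_0$. ∎

**Lemma 4.2.** *Let $W_0,W_1,\dots$ be independent draws from Lemma 4.1, with mean $P$ and $\eta\le1$. Let $J$ be an independent Poisson variable with mean one, and put*
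$$F=e^{-W_0}\prod_{j=1}^J(1+W_0-W_j).$$
*At each point, $G=e^PF$ has mean $1$ and variance at most $3\eta^2$.*

*Proof.* The Poisson generating function gives $\mathbb E[G\mid W_0]=1$ and
$$\mathbb E[G^2\mid W_0]=\exp\big((W_0-P)^2+\mathbb V[W_1]\big).$$
By Jensen's inequality, $\mathbb EG^2\le4^{\eta^2}\le1+3\eta^2$. ∎

The last lemma of this section is proved in the Appendix.

**Lemma 4.3.** *(a) Let $\kappa(u)$ be the number of $Q\in\mathcal Q(c)$ with $t_Q\ge u$. For $L\ge1$ we have $\kappa(1/L)\le CL^d(\Lambda+\kappa(L))$. In particular,*
$$\sum_{Q\in\mathcal Q(c):\ t_Q\ge\Lambda^{-3}}(1+\Psi(t_Q))\lesssim1+\mathcal S. \tag{4.5}$$

*(b) If $\mathcal I\ge1$, there are $K\le e^\Lambda$ cubes of $\mathcal Q(c)$ with a common side $h$, each of mass at least some $p\ge e^{-\Lambda/8}$, such that*
$$\mathcal I\lesssim K\,\Psi(\lambda h^rp\sqrt K/\varepsilon). \tag{4.6}$$
*All these cubes meet $\{U\le\Lambda/2\}$.*

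## 5 Analysis of the algorithm

We first analyse the algorithm on a data set whose potential is exactly $U$.

### 5.1 Locating the mass

The first stage runs in rounds indexed by $\delta=2^j\Lambda,\dots,2\Lambda,\Lambda$, where $j\ge0$ is the least integer with $2^j\Lambda\ge d\lambda$. Each round starts from a set $A$ with
$$\{U\le\delta\}\subset A\subset\{U\le4\delta\}. \tag{5.1}$$
In the first round we take $A=D$.

Pick $x_0\in A$. Let $\mathcal H$ consist of the cubes of $\mathcal Q(x_0)$ that meet $A$ and satisfy $\lambda h_Q^r\ge\delta\Lambda^{-2}$. Then $|R|\le C\delta\Lambda^{-2}$ on $A$.

Apply Lemma 4.1 to each $P_Q$ with $\eta=\delta\Lambda^{-4}$, and to $P_0$ with $t=1+\Lambda^4\lambda\operatorname{diam}(A)/\delta$. Substitute these estimates in (4.4), omit $R$, and call the result $\hat U$. Each estimate has error at most $\delta\Lambda^{-3}$, except with probability $2e^{-\Lambda^2}$. There are at most $\Lambda$ levels, so when all estimates succeed,
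$$|\hat U-(U-U(x_0))|\le\delta/\Lambda\quad\text{on }A. \tag{5.2}$$
The set $\{z\in A:\hat U(z)\le\inf_A\hat U+\delta\}$ then satisfies (5.1) for $\delta/2$, and the next round starts from it. All rounds succeed with probability at least $1-e^{-\Lambda^2/2}$.

We now bound the cost of a round in which (5.1) holds. A cube $Q\in\mathcal H$ has $t_Q\ge\lambda h_Q^r/(5\delta)\ge\Lambda^{-3}$, and it costs $\lesssim1+\Psi(t_Q)$. By (4.5), the cubes of $\mathcal H\cap\mathcal Q(c)$ cost $\lesssim1+\mathcal S$ together.

At most $3^d$ other cubes occur at each level. Such a cube contains a point $z\in A$ with $|z-x_0|_\infty\ge h_Q$, so one of $z$ and $x_0$ is at $\ell^\infty$-distance at least $h_Q/2$ from $c$. The cube $Q'$ of side $h_Q/8$ containing that point belongs to $\mathcal Q(c)$ and meets $A$. Hence $Q$ costs $\lesssim1+\Psi(t_{Q'})\lesssim1+\mathcal S$.

For $P_0$, (5.1) gives
$$\frac{\lambda\operatorname{diam}(A)}\delta\le10\sup_x\frac{\lambda|x-c|}{1+U(x)}.$$
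The whole first stage therefore costs $\lesssim\mathcal C_m(\pi,1)$.

Keep $A$ and $\hat U$ from the last round, where $\delta=\Lambda$. Let $\hat\pi\propto e^{-\hat U}1_A$, and let $\pi_A$ be $\pi$ conditioned on $A$. By (4.2) and (5.2),
$$e^{-2}\pi_A\le\hat\pi\le e^2\pi_A,\qquad\pi(A^c)\le e^{-\Lambda/5}. \tag{5.3}$$

### 5.2 Weighing the mass

Let $h_*$ be the dyadic number in $(\varepsilon/2\lambda,\varepsilon/\lambda]$. We describe the second stage for a centre $x_0$ that is the midpoint of any cube of side $h_*$. Its expected cost can be computed in advance from $A$, $\hat\pi$ and $x_0$. The algorithm uses the cheapest of these finitely many centres.

Let $\mathcal Q_*$ consist of the cubes of $\mathcal Q(x_0)$ with $h_Q\ge h_*$ and $\hat\pi(Q)>0$. List them in decreasing order of $\hat a_Q=\lambda h_Q^r\hat\pi(Q)$, and let $K_Q$ be the rank of $Q$. Define
$$N=1+\max_KK\,\Psi(\hat a_K\sqrt K/\varepsilon),\qquad\mathcal H=\{Q\in\mathcal Q_*:K_Q\le N\text{ or }\lambda h_Q^r\ge1\}.$$
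This family is closed under taking ancestors within $\mathcal Q(x_0)$. Using Lemma 4.2, draw independent factors $F_Q$ for $Q\in\mathcal H$, and a factor $F_0$, with parameters
$$\eta_Q=\frac1\Lambda\min\Big\{1,\frac{\varepsilon}{\hat\pi(Q)\sqrt{K_Q}}\Big\},\qquad t=\Lambda\lambda\Big(\sup_{z\in A}|z-x_0|+\frac1\varepsilon\int|z-x_0|\,\hat\pi(dz)\Big).$$
Put $\Phi(z)=F_0(z)\prod_{Q\in\mathcal H:\,z\in Q}F_Q(z)$.

It remains to account for $R$. Set
$$b(z)=\varepsilon+\sum_{Q\in\mathcal Q_*\setminus\mathcal H:\ z\in Q}\lambda h_Q^r\le3.$$
For almost every $z\in A$ we have $|z-y(z)|\le Ch$, where $h$ is the largest side in this sum, or $h_*$ if the sum is empty. So the unbiased estimator of $R(z)$ described after (4.4) is bounded by $Cb(z)$.

Take independent copies $R_j$ of this estimator and a Poisson variable $J$ with mean one, and put $E(z)=\prod_{j\le J}(1-R_j)$. The Poisson generating function gives
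$$\mathbb EE(z)=e^{-R(z)},\qquad\mathbb E(E(z)-1)^2\le Cb(z)^2.$$
Draw $n=\lceil\Lambda(b,\hat\pi)^2/\varepsilon^2\rceil$ independent points $X_l$ from the density $q=b\hat\pi/(b,\hat\pi)$, with an independent $E(X_l)$ for each. For $g\in\{1,f\}$ let
$$\hat Z_g=\int_Ag\Phi\,dz+\frac1n\sum_{l=1}^n\frac{g(X_l)\Phi(X_l)(E(X_l)-1)}{q(X_l)}.$$
The output is $\hat Z_f/\hat Z_1$, projected onto $[-1,1]$. It is $0$ if any step is undefined.

### 5.3 Proof of Theorem 2.2(i)

*Accuracy.* Condition on a successful first stage, and put $Z=\int_Ae^{U(x_0)-U}$. By (4.4),
$$\mathbb E[\hat Z_g/Z\mid\Phi]=(gG,\pi_A),$$
where $G(z)$ is the product of the normalised factors from Lemma 4.2. These factors are independent, and $\eta_0(z)^2+\sum_{Q\ni z}\eta_Q^2\le1$ on $A$. Therefore $\mathbb EG=1$, $\mathbb EG^2\le C$, and
$$|\operatorname{Cov}(G(z),G(z'))|\le C\Big(\eta_0(z)\eta_0(z')+\sum_{Q\in\mathcal H:\ z,z'\in Q}\eta_Q^2\Big).$$
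Using (5.3) and $\sum_Q1/K_Q\le\Lambda$, we obtain
$$\mathbb V[(gG,\pi_A)]\le C(\eta_0,\hat\pi)^2+C\sum_{Q\in\mathcal H}\hat\pi(Q)^2\eta_Q^2\le C\varepsilon^2/\Lambda.$$
Moreover $\mathbb E\Phi^2\le CZ^2\hat\pi^2$ pointwise. Hence
$$\mathbb E\,\mathbb V[\hat Z_g/Z\mid\Phi]\le\frac Cn\int_A\frac{\hat\pi^2b^2}q=\frac Cn(b,\hat\pi)^2\le C\varepsilon^2/\Lambda.$$
The output differs from $(f,\pi_A)$ by at most $4\sum_{g\in\{1,f\}}|\hat Z_g/Z-(g,\pi_A)|$, as one sees by distinguishing whether $\hat Z_1\ge Z/2$. Adding the truncation error in (5.3) and the failure probability of the first stage gives mean-square error at most $\varepsilon^2$.

*Cost.* It is enough to consider the centre lying in the same cube of side $h_*$ as $c$. For this centre, $\mathcal Q_*\subset\mathcal Q(c)$. Since $\hat\pi\le C\pi$, we have $N\le C(1+\mathcal I)$ and $t\lesssim1+t_0$. In particular, $F_0$ costs $\lesssim1+\min\{m,t_0^2\}$.

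The factor $F_Q$ costs
$$\lesssim1+\Psi(\lambda h_Q^r)+\Psi(\hat a_Q\sqrt{K_Q}/\varepsilon).$$
The last terms sum to at most $N\sum_Q1/K_Q\le\Lambda N$. At most $N$ cubes of $\mathcal H$ have $\lambda h_Q^r<1$. The others meet $A$, so they have $t_Q\ge\lambda h_Q^r/(5\Lambda)$, and (4.5) bounds their first two terms.

If $K>N$, then $\Psi(\hat a_K\sqrt K/\varepsilon)<1$. On this range $\Psi(u)=u^2$, so $\hat a_K\le\varepsilon\sqrt N/K$. Thus $(b,\hat\pi)\le\varepsilon(1+\Lambda\sqrt N)$ and $n\lesssim N$.

The total cost is therefore $\lesssim\mathcal C_m(\pi,\varepsilon)$. Even if the first stage fails, the conditional cost is at most $\Lambda^C(\lambda/\varepsilon)^C\le e^\Lambda$, so this event contributes less than one.

The cost estimates used only the inclusion $A\subset\{U\le4\delta\}$ and the bound $\hat\pi\le C\pi$. If the data set is merely close to $\pi$, then (2.2) and (4.2) give both facts with larger constants. This proves (i), for either type of query. ∎

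### 5.4 Proof of Corollary 2.3

After the first stage, propose $z\sim\hat\pi$. A fresh repetition of the last round, together with an estimator of $R(z)$, gives an unbiased estimator of $U(z)-U(x_0)-\hat U(z)\in[-1,1]$. Its error is sub-Gaussian with parameter $C/\Lambda$. Projecting it onto $[-2,2]$ changes its mean by at most $e^{-\Lambda}$.

Take independent projected copies $Y_j$ and a Poisson variable $J$ with mean $4$. Accept $z$ with probability $\prod_{j\le J}(2-Y_j)/4$, and otherwise propose again. The mean acceptance probability is $\exp(-2-\mathbb EY_1)\ge e^{-4}$. Hence the accepted point has law within $Ce^{-\Lambda}$ of $\pi_A$, and the cost is $\lesssim\mathcal C_m(\pi,1)$.

Conversely, averaging $f$ over $40\,000$ runs of a sampler gives a $1/100$-accurate algorithm. Theorem 2.2(ii), with the same $\Lambda$, yields the lower bound. ∎

## 6 Analysis of the lower bound

Fix $V\in\mathcal F_{1/2}$ and an algorithm as in Theorem 2.2(ii). We take $f=1_H$, where $H$ is one of the half-spaces $\{\pm(x_j-c_j)>0\}$. Thus $\pi(H)=1/2$.

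We perturb the data set $v_i=V$ using independent random signs. Write $U'=U-\psi$ for the new potential and $\pi'$ for its Gibbs measure. By (4.1),
$$\min U'\le-\Lambda/2\ \text{ and }\ U'\ge0\text{ on }H^c\quad\Longrightarrow\quad\pi'(H)\ge0.9. \tag{6.1}$$
Under the reference law $\mathbb P_0$ all signs are uniform. Under an alternative $\mathbb P_\theta$, some of them have mean $\theta\in(0,1/2]$. In each construction, the answer to a gradient query depends on at most one sign, which we reveal to the algorithm.

**Lemma 6.1.** *Suppose that, for some $u$, the following hold.*

- *With $\mathbb P_0$-probability at least $0.9$, the data set is close to $\pi$ and $\pi'(H)\le u$.*
- *With $\mathbb P_\theta$-probability at least $0.9$, we have $\pi'(H)\ge u+20\varepsilon$.*

*Then under $\mathbb P_0$, the first $100(1+T)$ queries reveal on average at least $\theta^{-2}$ of the signs that are biased under $\mathbb P_\theta$.*

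*Proof.* Consider the event that the algorithm stops within this budget with output below $u+10\varepsilon$. By Markov's inequality, it has probability at least $0.88$ under $\mathbb P_0$ and at most $0.11$ under $\mathbb P_\theta$. By Pinsker's inequality, the relative entropy of the two truncated transcripts is at least $1$. In the chain rule, each newly revealed biased sign contributes $-\frac12\log(1-\theta^2)\le\theta^2$, and other answers contribute nothing. ∎

### 6.1 The central term

Choose the coordinate $j$ and the orientation of $H$ so that $g(x)=\pm(x_j-c_j)$ satisfies
$$\sup_x\frac{\lambda g(x)}{1+U(x)}\ge\frac{t_0}C\qquad\text{or}\qquad\frac\lambda\varepsilon\int_Hg\,d\pi\ge\frac{t_0}C.$$
Put $\zeta_0=\Lambda^{-2}\lambda/t_0$ and $\zeta_1=\Lambda^2\lambda/t_0$, and define
$$v_i=V-w\xi_ig,\qquad w=\min\Big\{\frac12,\frac{\zeta_0\sqrt m}{4\lambda}\Big\},\qquad\theta=\frac{2\zeta_1}{\lambda w}.$$
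Then $\theta^{-2}\approx\min\{m,t_0^2\}$. If $\theta>1/2$, this term is $\lesssim1$ and there is nothing to prove.

Otherwise, bias all the signs. We have $\psi=\zeta g$, where $\zeta=\lambda wm^{-1}\sum_i\xi_i$ has standard deviation at most $\zeta_0/4$.

Under $\mathbb P_0$, we have $|\zeta|\le\zeta_0$ with probability at least $0.9$. On this event (2.2) holds. Moreover, (4.2) and the definition of $t_0$ give $\int|e^\psi-1|\,d\pi\le\varepsilon/2$, so $\pi'(H)\le1/2+\varepsilon$.

Under $\mathbb P_\theta$, we have $\zeta\ge\zeta_1$ with probability at least $0.9$. If $g$ satisfies the first condition above, (6.1) applies. If it satisfies the second, then
$$\int_He^\psi d\pi\ge\tfrac12+100\varepsilon,\qquad\int_{H^c}e^\psi d\pi\le\tfrac12,$$
so $\pi'(H)\ge1/2+25\varepsilon$. Lemma 6.1 now gives
$$\min\{m,t_0^2\}\lesssim1+T. \tag{6.2}$$

### 6.2 Random wells

The other two terms require a well whose depth is a sum of many small steps. No gradient query sees more than one step.

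**Lemma 6.2.** *Let $y\in D$, $h\le1$, $\ell=\Lambda^{-2}h$ and $\sigma>0$. There are $k\ge1$, $w>0$ and functions $\phi_1,\dots,\phi_k:D\to[0,1]$ with the following properties.*

*(a) Each $\phi_a$ equals $1$ on $B(y,\ell)$ and $0$ outside $B(y,2\ell)$. At each point at most one of them has a nonzero gradient, and $w\sum_a\xi_a\phi_a\in\mathcal F_{1/2}$ for all signs $\xi_a$.*

*(b) For independent signs $\xi_{ia}$, put $\psi=\frac{\lambda w}m\sum_{i,a}\xi_{ia}\phi_a$. Then $\psi(x)-\mathbb E\psi(x)$ is sub-Gaussian with variance proxy $\sigma^2$, and*
$$\mathbb P\big(\sup|\psi-\mathbb E\psi|>\Lambda\sigma/2\big)\le2e^{-\Lambda^2/8}.$$

*(c) The number $\Gamma=(\lambda wk/\sigma)^2$ satisfies $\Psi(\lambda h^r/\sigma)\lesssim\Gamma$.*

*Proof.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a small constant $c_0$, set
$$t=\frac{c_0\lambda\ell^r}\sigma,\qquad k=\lceil(t^2/m)^\gamma\rceil,\qquad w=c_0(\ell/k)^r,$$
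$$\phi_a(x)=\chi\big(k(|x-y|/\ell-1)-a+1\big).$$
The derivatives of the $\phi_a$ are supported in disjoint spherical shells, and those of order at most $r$ are bounded by $C(k/\ell)^r$. This gives (a).

The choice of $k$ ensures $\lambda^2w^2k/m\le\sigma^2$. Each value of $\psi-\mathbb E\psi$ lies between two consecutive partial sums over the shells, ordered from the outside. Hoeffding's inequality and its maximal form give (b).

Finally, $\Gamma=t^2k^{2-2r}\ge4^{1-r}\Psi(t)$, which gives (c). ∎

To *insert a well* is to subtract $w\sum_a\xi_{ia}\phi_a$ from each $v_i$. Wells with disjoint supports preserve Assumption 2.1. If the signs of a well have mean $\theta$, then $0\le\mathbb E\psi\le\eta$ everywhere and $\mathbb E\psi=\eta$ on the inner ball, where
$$\theta^{-2}=\Gamma\sigma^2/\eta^2. \tag{6.3}$$

Every $Q\in\mathcal Q(c)$ lies in one of our $2d$ half-spaces, at distance at least $h_Q$ from its boundary. A family of such cubes with common side $h$ therefore splits into $2d\cdot3^d$ *separated* families. In each of these, the open $h$-neighbourhoods of the cubes are disjoint and lie in one half-space $H$.

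### 6.3 The term $\mathcal S$

Let $L=\Lambda^{C_1}$, with $C_1$ large. By Lemma 4.3(a), the cubes with $1\le t_Q<L$ contribute $\lesssim1+\kappa(L)$ to $\mathcal S$. Only $\Lambda$ levels can have $t_Q\ge1$. Hence there is a separated family $\mathcal R$, of common side $h$, such that $t_Q\ge L$ on $\mathcal R$ and
$$\mathcal S\lesssim1+\sum_{Q\in\mathcal R}\Psi(t_Q).$$

For each $Q\in\mathcal R$, start at a minimiser of $U$ on its closure. As long as some point of $D$ within distance $2\ell$ has less than half the current value of $1+U$, move to that point. There are at most $\Lambda$ moves, of total length at most $2h/\Lambda$. The final point $y$ satisfies
$$\delta_Q:=1+U(y)\le1+\inf_QU,\qquad1+U\ge\delta_Q/2\quad\text{on }B(y,2\ell).$$
Insert a well at each such point, with $\sigma=\Lambda^{-3}\delta_Q$. By Lemma 6.2(b), with $\mathbb P_0$-probability at least $0.9$ the data set is close to $\pi$, and then $\pi'(H)\le0.6$.

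For a fixed $Q$, bias only the signs of its well, with $\eta=\Lambda\delta_Q$. By (6.3), $\theta_Q^{-2}=\Gamma\Lambda^{-8}$, so $\Psi(t_Q)\lesssim\theta_Q^{-2}$. Since $\Psi(t)\ge t^{2\gamma}$ for $t\ge1$, a sufficiently large $C_1$ ensures $\Gamma\ge\Lambda^9$, and hence $\theta_Q\le1/2$.

Under this alternative, $U'(y)\le-\Lambda/2$ with probability at least $0.9$, while $U'=U$ on $H^c$. By (6.1), Lemma 6.1 applies. The reference law and $f$ are the same for all $Q$, and different wells use different signs. Summing over the wells gives $\sum_Q\theta_Q^{-2}\le100(1+T)$. Thus
$$\mathcal S\lesssim1+T. \tag{6.4}$$

### 6.4 The term $\mathcal I$

We may assume that $\mathcal I\ge\Lambda^{C_2}$, with $C_2$ as large as needed. Take the cubes from Lemma 4.3(b) and keep the largest separated subfamily.

In each cube choose the centre of a ball of radius $\ell$ with mass at least $\Lambda^{-C}p$. As long as moving the centre by at most $2\ell$ within $D$ more than doubles the mass, make such a move. There are again at most $\Lambda$ moves. By covering the doubled ball, we see that the final ball $B$ satisfies $\pi(2B)\le C\pi(B)$.

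Keep the most numerous dyadic class of these masses, and rename $K$ and $p$ accordingly. We now have $K$ balls with
$$\pi(B_j)\ge p,\qquad\pi(2B_j)\le Cp.$$
Their doubles are disjoint and lie in $H$, and (4.6) still holds.

Suppose first that $\lambda h^r\ge1$ and $p\sqrt K\le\Lambda^3\varepsilon$. The cubes have $t_Q\ge\lambda h^r/\Lambda$, so (4.5) and (4.6) give
$$\mathcal I\lesssim K\Psi(\lambda h^r)\lesssim1+\mathcal S.$$
This case follows from (6.4).

Otherwise, insert a well at every ball and bias all the signs, with
$$\sigma=\min\Big\{\Lambda^{-3},\frac\varepsilon{p\sqrt K}\Big\},\qquad\eta=\frac{\Lambda\varepsilon}{Kp}.$$
We claim that $\eta\le1$ and $\mathcal I\lesssim\theta^{-2}$.

- If $p\sqrt K>\Lambda^3\varepsilon$, the first claim is immediate. Also $\theta^{-2}=K\Gamma/\Lambda^2$, so the second follows from Lemma 6.2(c) and (4.6).
- In the remaining case, $\lambda h^r<1$ and $\sigma=\Lambda^{-3}$. Then $\mathcal I\lesssim(\lambda h^r/\eta)^2\le\eta^{-2}$, which gives the first claim for large $C_2$. The second follows from $(\lambda h^r)^2\lesssim\Gamma$ and (6.3).

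In particular, $\theta\le1/2$ for large $C_2$. By Lemma 6.2(b), the data set is close to $\pi$ with $\mathbb P_0$-probability at least $0.99$.

Let $Y=\int_He^\psi d\pi$, so that $\pi'(H)=Y/(Y+1/2)$. At a fixed point we have $\psi=\sum_lb_l\xi_l$ with $0\le b_l\le1$. Therefore
$$\mathbb E_\theta e^\psi=\prod_l(\cosh b_l+\theta\sinh b_l)\ge\mathbb E_0e^\psi+\theta\sum_lb_l.$$
Integrating gives $\mathbb E_\theta Y-\mathbb E_0Y\ge Kp\eta=\Lambda\varepsilon$.

Under both laws, $\psi$ has mean in $[0,1]$ and variance proxy $\sigma^2\le1$. Thus $\mathbb Ee^\psi\le C$ and $\mathbb V[e^\psi]\le C\sigma^2$. Since the wells are independent,
$$\mathbb EY\le C,\qquad\mathbb V[Y]\le CKp^2\sigma^2\le C\varepsilon^2.$$
The map $y\mapsto y/(y+1/2)$ is increasing, with derivative bounded below on $[0,C]$. Chebyshev's inequality therefore verifies the hypotheses of Lemma 6.1, and $\mathcal I\lesssim1+T$. Together with (6.2) and (6.4), this proves Theorem 2.2(ii).

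### 6.5 Queries that return values

Section 6.1 is unchanged. In Lemma 6.2 take instead
$$k=\lceil\Lambda^9\rceil,\qquad w=\min\Big\{c_0(\ell/k)^r,\ \frac\sigma\lambda\sqrt{m/k}\Big\}.$$
Parts (a) and (b) hold as before, and $\Gamma=\min\{t^2k^{2-2r},mk\}$. This gives (c) for $\Psi(t)=\min\{t^2,m\}$. It also gives the bound $\Gamma\ge\Lambda^9$ needed in Section 6.3, when $C_1$ is large.

A query now reveals at most $k$ signs, so the lower bounds lose only a factor of $k$. Since Section 5 covers both types of query, this proves Theorem 2.2(iii). ∎

## 7 Appendix: Counting cubes

### 7.1 Proof of Lemma 4.3

(a) Passing from a cube to its parent multiplies $t_Q$ by at least $4$. From a cube with $t_Q\ge1/L$, go up $\lceil\log_2L\rceil$ generations, stopping if $D$ is reached. The resulting cube is $D$ or has $t_Q\ge L$.

In the latter case its side is at least $1/\lambda$. It is then either counted by $\kappa(L)$ or is one of at most $\Lambda$ cubes of such size outside $\mathcal Q(c)$. Each cube is reached from at most $CL^d$ descendants, which proves the inequality. Taking $L=\Lambda^3$ and using $\kappa(L)\le\mathcal S$ gives (4.5).

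(b) The weights $a_Q$ at the level of side $h$ sum to at most $\lambda h^r$. Thus $Ka_K\to0$, and the supremum defining $\mathcal I$ is attained at some $K_0$. Since $\Psi(t)\le t^2$, we have $K_0a_{K_0}\ge\varepsilon$.

Cubes of side less than $\varepsilon/(4\lambda)$ have total weight at most $\varepsilon/2$. So at least half of the first $K_0$ cubes are not that small. It follows that $K_0\le C(\lambda/\varepsilon)^d$, and that some $K\ge K_0/\Lambda$ of them have a common side $h$.

Their masses are at least $p=a_{K_0}/(\lambda h^r)$, and $p\ge\varepsilon/(\lambda K_0)\ge e^{-\Lambda/8}$. This gives (4.6). The last assertion follows from (4.2). ∎

### 7.2 Proof of Corollary 3.2

A cube with $t_Q\ge1$ has $h_Q\ge m^{-1/r}$ and lies within $Ch_Q$ of $M$. The cubes of Lemma 4.3(b) lie within $C\sqrt{\Lambda/m}$ of $M$, and they satisfy $p\le1/K$. If their side is at most $\Lambda m^{-1/2}$, then (4.6) gives
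$$\mathcal I\lesssim m^{2-r}\varepsilon^{-2}\le m. \tag{7.1}$$

In case (a), the median is within $Cm^{-1/2}$ of $M$. Hence every $Q\in\mathcal Q(c)$ has $h_Q\le\operatorname{dist}(Q,M)+Cm^{-1/2}$. This implies $t_Q\le C$, then $\mathcal S\lesssim1$, and also (7.1). Since $t_0\ge\sqrt m/C$, the claim follows.

In case (b), a fixed proportion of $M$ stays at a fixed positive distance from $c$. For $m^{-1/2}\le h\le1/C$, the family $\mathcal Q(c)$ therefore has at least $h^{-k}/C$ cubes of side $h$ that meet $M$. By quadratic growth, it also has at least $h^{-k}/C$ cubes of side $h$ with mass at least $h^k/C$.

Conversely, at most $Ch^{-k}$ cubes of side $h$ lie within $Ch$ of $M$. Since $K\mapsto K\Psi(u/\sqrt K)$ is nondecreasing, we obtain
$$\mathcal S\approx\max_{m^{-1/r}\le h\le1}h^{-k}\Psi(mh^r),\qquad\mathcal I\approx\max_{m^{-1/2}\le h\le1}h^{-k}\Psi(mh^{r+k/2}/\varepsilon),$$
where the second relation holds up to the additive term in (7.1).

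Both expressions are piecewise powers of $h$. Their maxima occur at an endpoint or where the argument of $\Psi$ equals $\sqrt m$. Evaluating them at these points proves (b).

The other columns of the table follow from the same expressions. For value queries use $\Psi(t)=\min\{t^2,m\}$. For full gradients use $\Psi(t)=\min\{t^2,t^{2\gamma}\}$ and multiply by $m$. ∎

## References

[1] F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.

[2] N. S. Bakhvalov. On the approximate calculation of multiple integrals, 1959. English translation in *J. Complexity* 31, 2015.

[3] A. Beskos, O. Papaspiliopoulos, G. O. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68, 2006.

[4] N. S. Chatterji, P. L. Bartlett and P. M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli* 28, 2022.

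[5] F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

[6] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15, 1999.

[7] D. Holzmüller and F. Bach. Convergence rates for non-log-concave sampling and log-partition estimation. arXiv:2303.03237.

[8] J. E. Johndrow, N. S. Pillai and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514.

[9] M. B. Majka, T. Nagapetyan, Ł. Szpruch, Y. Wu and D. Zhuang. On the computational cost of stochastic gradient Langevin dynamics. arXiv:2609.17750.

[10] M. B. Majka, M. Sabate-Vidales and Ł. Szpruch. Multi-index antithetic stochastic gradient algorithm. arXiv:2006.06102.

[11] T. Nagapetyan, A. B. Duncan, L. Hasenclever, S. J. Vollmer, Ł. Szpruch and K. Zygalakis. The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692.

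[12] W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590.

[13] N. S. Pillai, A. Smith and A. Zaman. No free lunch for stochastic gradient Langevin dynamics. arXiv:2412.01952.

[14] Y. Wang, S. Balakrishnan and A. Singh. Optimization of smooth functions with noisy observations: local minimax rates. *NeurIPS*, 2018.

[15] M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.
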